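\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{latexsym}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newenvironment{proof}{\par\noindent{\bf Proof}. }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Which preferences can be maximized quickly\\ by sorting and filtering?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online shops let their customers sort and filter. Oliva and Zahn showed that
this makes optimal choice quick for preferences built from fixed thresholds and
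a lexicographic ordering. We classify all complete and transitive preferences,
for a customer who can sort and filter on finitely many attributes and can react
to what she sees. If she can jump to any position of a list, the worst-case
number of steps she needs to find a best entry among $n$ is either bounded, of
order $\log n$, or exactly $n$. Two invariants of the preference determine the
case, and randomization does not change the order of growth. When every
combination of attribute values is possible, the second case differs from the
first exactly by the presence of arbitrarily large patterns of perfect
complements.
\end{abstract}

\section{Introduction}

The customer of an online shop seldom reads the whole catalogue. She sets a few
filters, sorts the results, looks at one or two of them, and often goes back to
adjust the filters. For which preferences does this lead quickly to a best
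alternative?

\citet{OZ} answer the question for a customer who fixes her filters and sorts in
advance. Their soundness and completeness theorems show that such procedures
express exactly the \emph{definable} preferences: a formula in attribute
thresholds selects the acceptable goods, and these are ranked lexicographically.
Definable preferences can therefore be maximized in a number of steps that does
not depend on the length $n$ of the list. This is a sufficient condition for
quick choice. It does not say what other customers can achieve, particularly if
they set new filters in the light of the goods they have seen.

We give necessary and sufficient conditions for this interactive use of the
platform. We assume nothing about the preference beyond completeness and
transitivity. Suppose that one step takes the customer at most $K$ positions
along the displayed list, so that $K=1$ is scrolling and $K\ge n$ is free
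jumping. We show that the optimal worst-case number of steps is
\[
 O(1), \qquad\quad \Theta(n/K+\log n), \qquad\quad\mbox{or}\qquad\quad
 \mbox{exactly } n,
\]
and that nothing else occurs (Theorem \ref{thm:main}). The case depends on two
invariants. The \emph{width} is the number of thresholds needed to describe the
goods that are better than a given one. The \emph{depth} measures how often one
has to divide or re-sort before no better good is overlooked. Infinite width
gives the third case. Finite width gives the first case if the depth is finite,
and the second otherwise.

If every combination of attribute values is a possible good, the first case has
a simpler description. The width must be finite, and no two attributes may act
as perfect complements on arbitrarily large grids (Theorem \ref{thm:leontief}).
For two real attributes $a$ and $b$, the three cases are illustrated by the
utilities $\max\{a,b\}$, $\min\{a,b\}$ and $a+b$. All definable preferences
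belong to the first case, and they do not exhaust it.

The classification tells a shop which customers gain from which functionality.
In the first case sorting and filtering suffice. In the second, sublinear search
also requires long jumps in the list. In the third, these tools do not save a
single step in the worst case, even with unions of filters.

\paragraph{Related literature}

The closest work is \citet{OZ}, from which we take the model of attributes,
lists, filters and stable sorts, and the benchmark of element-by-element
optimization. We add adaptivity, strict thresholds, result counts and an explicit
cost of moving along the list. Our lower bounds apply in particular to their
procedures, including unions of filters and their final satisficing and local
maximization steps.

In decision theory, \citet{MMM} and \citet{Mandler} study the speed of choice by
checklists and by sequences of criteria, and \citet{Salant} studies the memory
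needed to choose from lists. Lexicographic preferences are axiomatized by
\citet{Fishburn} and \citet{GMS}, and max--min representations of the Sugeno
type by \citet{BMP}. Here the available operations are fixed by a platform, and
the form of the preference is derived from the number of operations it needs.

A second strand comes from databases. \citet{AZD} optimize a monotone ranking
function through an interface that accepts range filters and returns $k$
results. They prove a lower bound of $n/k$ queries when the site orders the
results adversarially. Our term $n/K$ resembles theirs, but it arises although
the customer controls the order. \citet{ATZD} bound the cost of finding all
undominated goods through such an interface, and \citet{SXZ} approximate convex
hulls by range queries. That the maximum of several attributes is easier to
optimize than their minimum was observed by \citet{Fagin}, in a model without
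range filters. We know of no earlier classification of all preferences for
sorting and filtering.

Several of our tools are borrowed. The combinatorial input is the piercing
theorem for multiple intervals of \citet{GL}, in the form given by \citet{Alon}.
Depth is a recursive rank in the spirit of the dimension of \citet{Littlestone}.
The logarithmic upper bound uses prune and search \citep{Megiddo} on a partition
like that of \citet{Bentley}. The lower bounds use a sensitivity argument
\citep{Nisan} and averaging over random inputs \citep{Yao}.

\section{Basic Setup and Interactive Procedures}

The scenario is as follows. A platform holds a list of goods. An agent knows her
own preference and the set of conceivable goods, but not which of them are on
the list. She operates the platform until she can name a best entry.

\subsection{Alternatives, attributes and cuts}

Let $X$ be a non-empty set of alternatives. Let $\calA$ be a finite set of
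$N\ge1$ attributes $a\colon X\to V_a$, where each $V_a$ is totally ordered. A
\emph{preference} is a complete and transitive relation $\succeq$ on $X$, with
strict part $\succ$. We write
\[ U(x)=\{z\in X : z\succ x\}. \]
Lists are finite and may contain an alternative more than once. An \emph{entry}
is one occurrence.

\begin{definition}[Cuts and boxes]
A \emph{cut} consists of an attribute $a$ and an upward closed set
$W\subseteq V_a$, possibly empty. Its \emph{sides} are $\{x: a(x)\in W\}$ and the
complement of this set. A cut \emph{splits} $S\subseteq X$ if $S$ meets both
sides. A \emph{box} is an intersection of finitely many sides. The \emph{cells}
of $k$ given cuts are the at most $2^k$ non-empty boxes obtained by choosing one
side of each.
\end{definition}

For instance, the non-trivial cuts of a real attribute are the tests $a\ge v$ and
$a>v$ with $v\in\RR$.

\subsection{Strategies and their cost}

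The platform displays a list, initially the input list $l$, and always reports
its length. It also keeps a cursor. The cursor is at position $0$, just before
the first entry, at the start and after each filter, sort or reset.

\begin{definition}[Strategy]
Fix an integer $K\ge1$, the \emph{reach}. The agent has four operations:
\begin{itemize}
\item \emph{Filter}: keep, in their order, the displayed entries that satisfy a
propositional formula in $k\ge1$ cuts. This takes $k$ steps.
\item \emph{Sort} the display by one attribute, in either direction, keeping the
order of tied entries. This takes one step.
\item \emph{Reset} the display to $l$. This takes one step.
\item \emph{Inspect}: move the cursor by at most $K$ positions to an entry, and
learn which alternative it is. This takes one step.
\end{itemize}
A \emph{strategy} selects each operation as a function of what has been observed,
and finally chooses an inspected entry. It \emph{succeeds} on $l$ if this is a
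$\succeq$-best entry of $l$. We write $T_K(n)$ for the least $T$ such that some
strategy succeeds within $T$ steps on every list of length $n$. A
\emph{randomized strategy} is a lottery over strategies.
\end{definition}

The agent's own reasoning is free. Element-by-element optimization inspects each
entry once, so $T_K(n)\le n$. Our upper bounds will only use filters that keep
one side of one cut.

We will use the following observation, which underlies the normal form of
\citet{OZ}. The display consists of the entries that pass all filters since the
last reset. They are ordered lexicographically by some sequence of distinct
attributes, each with a direction, and remaining ties are broken by position in
$l$. This holds because filters commute with sorts, and each sort moves its
attribute to the front of the sequence.

\section{Width and Depth of Preference Relations}

\subsection{Two invariants}

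An agent who has seen $x$ would like to filter for $U(x)$. The first invariant
measures the cost of doing so.

\begin{definition}[Width]
A set of cuts \emph{defines $U$ on $S$} if every pair $\{p,q\}$ with
$p\in S\setminus U$ and $q\in S\cap U$ is split by one of them. The \emph{width}
$w(S)$ is the least $k$ such that, for every $x\in X$, at most $k$ cuts define
$U(x)$ on $S$. If there is no such $k$, then $w(S)=\infty$.
\end{definition}

Thus finitely many cuts define $U$ on $X$ exactly when $U$ is a union of their
cells. The cuts may depend on $x$. For instance, the utilities $\max\{a,b\}$ and
$\min\{a,b\}$ on $\RR^2$ both have width $2$.

Let $\Pi$ be the set of the $2^NN!$ ways to arrange all attributes in a sequence
and give each a direction. Each $\pi\in\Pi$ determines a lexicographic ordering,
which $N$ sorts produce. We write $y\trianglelefteq_\pi z$ if $y$ comes before $z$
in this ordering or ties with it. An agent who sorts alternatives from $S$ by
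$\pi$ and finds $y$ on top may be overlooking those in
\[ R_\pi(S,y)=\{z\in S : y\trianglelefteq_\pi z \mbox{ and } z\succ y\}. \]

\begin{definition}[Depth]
Let $\calD_0=\{\emptyset\}$. A set $S\subseteq X$ belongs to $\calD_{r+1}$ if at
least one of the following holds:
\begin{itemize}
\item[$(D_1)$] for some cut, the intersections of $S$ with both sides belong to
$\calD_r$;
\item[$(D_2)$] for some $\pi\in\Pi$, we have $R_\pi(S,y)\in\calD_r$ for all
$y\in S$.
\end{itemize}
The \emph{depth} $d(S)$ is the least $r$ with $S\in\calD_r$, or $\infty$ if there
is none.
\end{definition}

A trivial cut shows that $\calD_r\subseteq\calD_{r+1}$. By induction on $r$, each
$\calD_r$ is closed under subsets, so depth is monotone under inclusion. For
instance, if the preference is lexicographic on $S$, or indifferent throughout
$S$, then $d(S)\le1$.

\subsection{Aligned sequences}

We next show that large width or depth has witnesses in a regular position. The
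\emph{$a$-range} of a non-empty finite set $F\subseteq X$ is the interval
$[\min a(F),\max a(F)]$ of $V_a$.

\begin{definition}[Aligned sequence]
Non-empty finite sets $F_1,\ldots,F_m$, not necessarily distinct, are
\emph{aligned} if for each attribute $a$ either $a$ is constant on
$\bigcup_jF_j$, or the $a$-ranges of $F_1,\ldots,F_m$ are pairwise disjoint and
occur in increasing or in decreasing order.
\end{definition}

No cut splits two terms of an aligned sequence. To find such sequences we use
Theorem 1 of \citet{Alon}: \emph{if each member of a finite family is a union of
$N$ closed real intervals, and no $k+1$ members are pairwise disjoint, then some
set of at most $2N^2k$ points meets every member.}

\begin{lemma}\label{lem:align}
For every $m$ there is an integer $\kappa(m)$, depending only on $m$ and $N$, with
the following property. In any family of non-empty finite subsets of $X$, either
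there is an aligned sequence of $m$ members, or there are $\kappa(m)$ cuts such
that each member is split by one of them.
\end{lemma}
\begin{proof}
If no cut splits some member, then all attributes are constant on it, and $m$
copies of it are aligned. So assume that every member is split by some cut. By
Ramsey's theorem there is $M$ such that every colouring of the pairs from an
$M$-element set with $4^N$ colours has a homogeneous subset of size
$\max\{m,4\}$. Put $\kappa(m)=2N^2M$.

Suppose first that there are members $F_1,\ldots,F_M$ no two of which are split
by the same cut. Colour $i<j$ by recording, for each $a$, whether the $a$-range
of $F_i$ lies entirely below that of $F_j$, lies entirely above it, is the same
singleton, or none of these. On a homogeneous set of size at least $4$ the last
option is impossible. Indeed, the ranges would meet pairwise and so have a common
point $v$. At most one of them extends above $v$, because of the cut $a>v$. At
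most one extends below $v$, because of the cut $a\ge v$. At most one equals
$\{v\}$. Hence a homogeneous set gives an aligned sequence.

Suppose now that there are no such $M$ members, and consider a finite subfamily.
Each attribute takes finitely many values on its union. Number the gaps between
consecutive values by consecutive integers, one attribute after another. The gaps
within the ranges of a member form at least one and at most $N$ intervals of
integers, which we replace by real intervals with the same endpoints. Two members
are split by a common cut exactly when the resulting sets meet. By Alon's theorem,
at most $\kappa(m)$ points meet all these sets, and we may round the points down
to integers. Cuts placed in the corresponding gaps split all members of the
subfamily.

Finally, the cuts of $a$ form a closed subset of $\{0,1\}^{V_a}$, so all cuts
together form a compact space. The cuts that split a given finite set form a
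subset which is both open and closed. For each member, consider the closed set of
$\kappa(m)$-tuples of cuts of which at least one splits it. We have shown that
these sets have the finite intersection property, so they have a common element.
\end{proof}

\begin{lemma}\label{lem:depth}
Let $S\subseteq X$ and $r\ge0$.
\begin{itemize}
\item[$(i)$] If $d(S)>r+k$, then any $k$ cuts have a cell $C$ with
$d(S\cap C)>r$.
\item[$(ii)$] If $d(S)>r+1$, then for each $\pi\in\Pi$ there is $y\in S$ with
$d(R_\pi(S,y))>r$.
\item[$(iii)$] If $d(S)>r$, then $d(F)>r$ for some finite $F\subseteq S$.
\item[$(iv)$] If $d(S)>r+\kappa(m)$, then there is an aligned sequence of $m$
finite subsets of $S$, each of depth greater than $r$.
\end{itemize}
\end{lemma}
\begin{proof}
$(i)$ Use the failure of $(D_1)$ for each of the $k$ cuts in turn. \\[1mm]
$(ii)$ This is the failure of $(D_2)$. \\[1mm]
$(iii)$ We use induction on $r$. For $r=0$ take a singleton. Let $d(S)>r+1$. By
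$(i)$ and the induction hypothesis, each cut leaves unsplit some finite subset of
$S$ of depth greater than $r$. The cuts that leave a given finite set unsplit form
an open set. By compactness, finitely many such subsets serve all cuts. By $(ii)$
and the induction hypothesis, for each $\pi$ there are $y_\pi\in S$ and a finite
subset of $R_\pi(S,y_\pi)$ of depth greater than $r$. Let $F$ be the union of all
these subsets and the points $y_\pi$. Both $(D_1)$ and $(D_2)$ fail for $F$, so
$d(F)>r+1$. \\[1mm]
$(iv)$ Apply Lemma \ref{lem:align} to the finite subsets of $S$ of depth greater
than $r$. By $(i)$ and $(iii)$, any $\kappa(m)$ cuts leave one of them unsplit.
\end{proof}

\section{Complexity of Choice Procedures}

We now relate the two invariants to the number of steps. Throughout this section,
$w=w(X)$ and $d=d(X)$.

\subsection{Finite width means quick choice}

\begin{proposition}\label{prop:const}
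Let $w$ and $d$ be finite, and put $\bar w=\max\{w,1\}$. Then, for all $n$ and
$K$,
\[ T_K(n)\le 2^{\bar wd}(\bar wd+N+2). \]
\end{proposition}
\begin{proof}
We describe a routine with arguments $(B,S,r)$, where $B$ is a box,
$S\in\calD_r$, and every entry of $l$ in $B$ lies in $S$. It inspects a best entry
among those in $B$, if there are any. The agent calls it on $(X,X,d)$ and chooses
the best entry she has inspected.

If $r=0$, then $B$ contains no entry and there is nothing to do. If $r\ge1$ and
$S$ satisfies $(D_1)$, call the routine on $(B\cap C,S\cap C,r-1)$ for both sides
$C$ of the cut.

Otherwise $S$ satisfies $(D_2)$ for some $\pi$. Reset and filter for $B$, and
return if the display is empty. If it is not, sort by $\pi$ and inspect the first
entry $y$. Then $y\in S$, and every entry in $B\cap U(y)$ lies in $R_\pi(S,y)$.
The set $U(y)$ is a union of cells $C$ of at most $w$ cuts. Call the routine on
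$(B\cap C,R_\pi(S,y),r-1)$ for each of them. Either $y$ is a best entry in $B$, or
by induction one of these calls inspects a best entry.

Each call makes at most $2^{\bar w}$ further calls, so at most $2^{\bar wd}$ calls
have $r\ge1$. Each of them uses at most one reset, $\bar wd$ filters, $N$ sorts
and one inspection.
\end{proof}

Without finite depth the agent can still discard many entries at a time.

\begin{proposition}\label{prop:log}
If $w$ is finite, there is a constant $c$, depending only on $N$ and $w$, such
that $T_K(n)\le c\,(n/K+\log_2n)$ for all $n\ge2$ and $K\ge1$.
\end{proposition}
\begin{proof}
Let $\calA=\{a_1,\ldots,a_N\}$ and $Q=(w+1)^N$. The agent inspects one entry and
then works in rounds. Let $x$ be the best entry inspected before a round. She
writes $U(x)$ as a union of cells of at most $w$ cuts and filters for each cell.
This gives her the number $h$ of entries in $U(x)$. If $h=0$ she chooses $x$.
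Otherwise she takes a cell $C\subseteq U(x)$ with $h'\ge h/2^w$ entries and puts
\[ s=\lfloor\min\{h',K\}/Q\rfloor. \]
If $s=0$ she inspects one entry in $C$, which lowers $h$ by at least one.

If $s\ge1$ she builds a tree of boxes with root $C$ at level $0$, in which each
box at level $i$ contains at least $s(w+1)^{N-i}$ entries. For a box $B$ at level
$i-1<N$, she displays its entries in increasing order of $a_i$. She divides the
first $s(w+1)^{N-i+1}\le K$ of them into $w+1$ consecutive blocks of equal length,
and inspects the first and last entry of each block. Their $a_i$-values are
\[ u_1\le v_1\le u_2\le v_2\le\cdots\le u_{w+1}\le v_{w+1}. \]
The children of $B$ are the boxes $B\cap\{u_j\le a_i\le v_j\}$. Finally she
inspects one entry in each box at level $N$.

Let $x'$ be the best entry now inspected, and take at most $w$ cuts that define
$U(x')$. A cut of $a_i$ separates $u_j$ from $v_j$ for at most one $j$. So at each
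level $i$ we can pass to a child that is split by none of the given cuts of $a_i$.
We arrive at a leaf that none of the given cuts splits. Its inspected entry is
outside $U(x')$, and hence so are all its entries. There are at least $s$ of them,
and they belong to $U(x)$.

In both cases the round lowers $h$ by at least
\[ \max\{1,s\}\ge\delta\min\{h,K\},\qquad\mbox{where }\delta=1/(2^{w+1}Q). \]
So at most $n/(\delta K)$ rounds start with $h\ge K$, and at most
$1+(\ln n)/\delta$ start with $1\le h<K$. The number of steps in a round is
bounded in terms of $N$ and $w$.
\end{proof}

\subsection{Infinite width means element-by-element optimization}

\begin{proposition}\label{prop:linear}
Let $w=\infty$. For each $n$ there is a random list of length $n$ on which any
strategy that takes at most $T$ steps on lists of this length succeeds with
probability at most $T/n$.
\end{proposition}
\begin{proof}
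Choose $x$ such that no $\kappa(n)$ cuts define $U(x)$ on $X$. By Lemma
\ref{lem:align} there are aligned pairs $\{p_1,q_1\},\ldots,\{p_n,q_n\}$ with
$q_j\succ x\succeq p_j$. Let $l^0=[p_1,\ldots,p_n]$, and obtain $l^j$ from $l^0$ by
replacing the $j$-th entry by $q_j$. This is the only best entry of $l^j$. By
alignment, the replacement does not change how any two entries compare in any
attribute.

Run the strategy on $l^0$. Mark $j$ if the run inspects the $j$-th entry of $l^0$
or uses a cut that splits $\{p_j,q_j\}$. Each step marks at most one index. If $j$
is unmarked, then by induction on the operations the run on $l^j$ produces the
same permutations, the same lengths and the same observations. In particular it
never inspects $q_j$. So the strategy succeeds on at most $T$ of the lists
$l^1,\ldots,l^n$. Choose one of these $n$ lists uniformly at random.
\end{proof}

\subsection{Infinite depth means repeated search}

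For the remaining bound we hide the best entry inside many layers of worse ones,
in such a way that a step uncovers few layers on average.

\begin{proposition}\label{prop:lower}
Let $d=\infty$. For all $n\ge2$ and $K\ge1$ there is a random list of length $n$
on which any strategy with reach $K$ and at most $T$ steps succeeds with
probability at most
\[ \frac{2^{N+3}N!\;T}{n/K+\log_2n}. \]
\end{proposition}
\begin{proof}
Let $h_0=n$ and $h_{t+1}=h_t-\min\{K,\lceil h_t/2\rceil\}$, and stop at the index
$D$ with $h_D=1$. Then $D\ge(n-1)/K$. Since $h_{t+1}\ge\lfloor h_t/2\rfloor$, also
$D\ge\lfloor\log_2n\rfloor$. Hence
\begin{equation}\label{eq:D}
 D\ge\tfrac14\,(n/K+\log_2n).
\end{equation}

\emph{The list.} Let $\omega_t=(b_t,\pi_t,\sigma_t)$, for $1\le t\le D$, be
independent and uniform in $\{0,1\}\times\Pi\times\{\mbox{left},\mbox{right}\}$.
Put $L=\kappa(2)+2N+1$. We construct sets
$X=S_0\supseteq S_1\supseteq\cdots\supseteq S_D$ with $d(S_t)>(D-t)L$, and
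alternatives $y_t\in S_{t-1}$. All choices follow fixed rules, so that $S_t$ and
$y_t$ depend only on $\omega_1,\ldots,\omega_t$.

Given $S_{t-1}$, and before looking at $\omega_t$, use Lemma \ref{lem:depth}$(iv)$
to choose aligned sets $F^t_0,F^t_1\subseteq S_{t-1}$ of depth greater than
$(D-t)L+2N+1$. By part $(ii)$, choose $y_t\in F^t_{b_t}$ such that
$R_{\pi_t}(F^t_{b_t},y_t)$ has depth greater than $(D-t)L+2N$. By part $(i)$, its
intersection with some cell of the $2N$ cuts $a\ge a(y_t)$ and $a>a(y_t)$ has
depth greater than $(D-t)L$. Let $S_t$ be this intersection. Every $z\in S_t$
satisfies $z\succ y_t$ and $y_t\trianglelefteq_{\pi_t}z$. Moreover, in each
attribute, all elements of $S_t$ compare with $y_t$ in the same way.

Let the list $H_D$ consist of one element of $S_D$. Obtain $H_{t-1}$ from $H_t$ by
attaching $h_{t-1}-h_t$ copies of $y_t$ on the side $\sigma_t$, and let $l=H_0$.
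Then $H_t$ has $h_t$ entries, all in $S_t$, and the entry of $H_D$ is the only best
entry of $l$.

\emph{The display.} Fix $\omega_1,\ldots,\omega_t$ and a sequence of sorts and
filters whose cuts do not split $S_t$. The filters keep all entries of $H_t$ or
none. Any other entry is a copy of some $y_s$ with $s\le t$. It compares in the
same way with all entries of $H_t$, both in each attribute and in its position in
$l$. So if $H_t$ is kept, its entries occupy a block of consecutive positions. The
length of the display, the location of this block and all entries outside it are
determined by $\omega_1,\ldots,\omega_t$.

Suppose that $H_t$ is kept and $t<D$. Let $\pi\in\Pi$ extend the sequence of
directed attributes by which the display is ordered. If $\pi_{t+1}=\pi$ and
$\sigma_{t+1}=\mbox{left}$, the copies of $y_{t+1}$ take the first $h_t-h_{t+1}$
positions of the block. If $\pi_{t+1}$ is $\pi$ with all directions reversed and
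$\sigma_{t+1}=\mbox{right}$, they take the last $h_t-h_{t+1}$ positions. Each of
these two events has probability $\gamma=1/(2^{N+1}N!)$.

\emph{The run.} Regard a filter with $k$ cuts as $k$ steps that each name one cut.
We follow the strategy and reveal $\omega_1,\omega_2,\ldots$ only when needed.
With $t$ values revealed, we maintain the condition
\begin{itemize}
\item[$(*)$] no cut named so far splits $S_t$, and no entry of $H_t$ has been
inspected.
\end{itemize}
Under $(*)$, the revealed values determine all observations so far, the next step,
and whether that step would violate $(*)$. As long as it would, we reveal one more
value and increase $t$. If it would violate $(*)$ with $t=D$, we stop.

Conditionally on the past, each newly revealed value makes the pending step
compatible with $(*)$ with probability at least $\gamma$. If the step names a cut,
that cut splits at most one of $F^{t+1}_0$ and $F^{t+1}_1$. So it leaves $S_{t+1}$
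unsplit with probability at least $1/2$. If the step is an inspection, it moves
the cursor from outside the block of $H_t$ to a position inside it. That position
is among the first or the last $\min\{K,\lceil h_t/2\rceil\}=h_t-h_{t+1}$ of the
block. So it holds a copy of $y_{t+1}$ with probability at least $\gamma$. Sorts
and resets never violate $(*)$.

The expected number of values revealed is therefore at most $1/\gamma$ per step,
and at most $T/\gamma$ in total. A successful run inspects the entry of $H_D$,
which forces all $D$ values to be revealed. By Markov's inequality this has
probability at most $T/(\gamma D)$. Now apply (\ref{eq:D}).
\end{proof}

\subsection{The classification}

\begin{theorem}[Trichotomy]\label{thm:main}
Let $X$ be any non-empty set with $N$ attributes, and let $\succeq$ be any
preference on $X$, with width $w$ and depth $d$. For all $n\ge2$ and $K\ge1$:
\begin{itemize}
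\item[{\rm(I)}] If $w<\infty$ and $d<\infty$, then $T_K(n)$ is bounded by a
constant depending only on $N$, $w$ and $d$.
\item[{\rm(II)}] If $w<\infty$ and $d=\infty$, then, with $c$ depending only on $N$
and $w$,
\[ \frac{n/K+\log_2n}{2^{N+3}N!}\;\le\;T_K(n)\;\le\;c\,(n/K+\log_2n). \]
\item[{\rm(III)}] If $w=\infty$, then $T_K(n)=n$.
\end{itemize}
If a randomized strategy takes at most $T$ steps and succeeds with probability at
least $\rho$ on every list of length $n$, then in cases {\rm(II)} and {\rm(III)}
the number $T$ is at least $\rho$ times the stated lower bound.
\end{theorem}
\begin{proof}
The upper bounds are Propositions \ref{prop:const} and \ref{prop:log} and
$T_K(n)\le n$. The lower bounds follow from Propositions \ref{prop:linear} and
\ref{prop:lower}. The random lists there do not depend on the strategy, so their
bounds on the probability of success also hold for lotteries over strategies.
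\end{proof}

The three hypotheses are exhaustive, so the implications can be reversed. A
bounded number of steps suffices if and only if width and depth are finite. With
free jumps, $o(n)$ steps suffice if and only if the width is finite.

\begin{remark}
The theorem concerns growth in $n$ for a fixed set $X$ of conceivable goods. If
$X$ is finite and the attributes distinguish its elements, every preference is in
case {\rm(I)}, with a constant that depends on $X$.
\end{remark}

\section{Dealing with Complementary Attributes}

Width can be read off the sets $U(x)$, whereas depth is defined by a recursion. In
this section we replace depth by a forbidden pattern. We call $X$ a \emph{product}
if $X=\prod_{a\in\calA}V_a$ and the attributes are the coordinates. Boxes are then
the products of order-convex sets.

\subsection{Leontief grids}

Consider an agent who rates a holiday home by the worse of two scores, one for the
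house and one for its location. An improvement is worth nothing to her unless it
raises the lower score.

\begin{definition}[Leontief grid]
A \emph{Leontief grid} of size $m$ consists of distinct attributes $a,b$ and
alternatives $z_{ij}$, for $1\le i,j\le m$, such that:
\begin{itemize}
\item $a(z_{ij})$ is a strictly monotone function of $i$ alone, $b(z_{ij})$ is a
strictly monotone function of $j$ alone, and the other attributes are constant;
\item $z_{ij}\succ z_{i'j'}$ whenever $\min\{i,j\}>\min\{i',j'\}$.
\end{itemize}
\end{definition}

\begin{theorem}[Perfect complements]\label{thm:leontief}
Let $X$ be a product. A preference of finite width has infinite depth if and only
if it has Leontief grids of every size. Hence, for any $K$, the cost $T_K(n)$ of a
preference on $X$ is bounded in $n$ if and only if its width is finite and its
Leontief grids have bounded size.
\end{theorem}
\begin{proof}
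The second statement follows from the first and Theorem \ref{thm:main}.

Take a Leontief grid. For an interval $I$ of indices let
$G_I=\{z_{ij}:i,j\in I\}$. We show by induction that $d(G_I)>r$ if
$|I|\ge2^{r+1}$. This is clear for $r=0$. Let $|I|\ge2^{r+2}$. Any cut has a side
that contains $G_{I'}$ for an interval $I'\subseteq I$ with $|I'|\ge|I|/2$. So
$(D_1)$ fails. Given $\pi$, assume by symmetry that it lists $a$ before $b$. Let
$i$ be the end of $I$ whose $a$-value comes first under $\pi$, and let
$y=z_{i,\min I}$. Then $R_\pi(G_I,y)$ contains $G_{I'}$, where $I'$ is $I$ without
its two ends. As $|I'|\ge2^{r+1}$, also $(D_2)$ fails, and $d(G_I)>r+1$. Thus grids
of every size give infinite depth.

Conversely, suppose there is no grid of size $m$. We show by induction on $k$ that
there is an integer $g_k$ such that every box $B$ with $w(B)\le k$ has
$d(B)\le g_k$. Taking $B=X$ then completes the proof. If $w(B)=0$, all elements of
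$B$ are indifferent, so $g_0=1$ will do. For $k\ge1$ put
$g_k=g_{k-1}+\kappa(M)+2N$, where $M$ is sufficiently large in terms of $N$, $k$
and $m$. Assume that $w(B)\le k$ and $d(B)>g_k$. We will find a grid of size $m$.

\emph{Extreme points.} Apply Lemma \ref{lem:depth}$(ii)$ successively $2N$ times,
with orderings that start with each attribute in each direction. This gives points
$y_a^-,y_a^+\in B$ and a set $S\subseteq B$ with $d(S)>g_{k-1}+\kappa(M)$ such that
\[ a(y_a^-)\le a(z)\le a(y_a^+),\qquad z\succ y_a^-,\qquad z\succ y_a^+ \]
for all $z\in S$ and $a\in\calA$.

\emph{Small boxes.} By Lemma \ref{lem:depth}$(iv)$ there are aligned sets
$F_1,\ldots,F_M\subseteq S$ of depth greater than $g_{k-1}$. Let $B_j\subseteq B$
be the product of the ranges of $F_j$. A cut splits $B_j$ exactly when it splits
$F_j$. By the induction hypothesis $w(B_j)\ge k$. So there is a set $U_j=U(x_j)$
that cannot be defined on $B_j$ by fewer than $k$ cuts. In particular, $B_j$ meets
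both $U_j$ and its complement. Let $\Gamma_j$ be a set of at most $k$ cuts that
defines $U_j$ on $B$. Every cut in $\Gamma_j$ splits $B_j$, since otherwise the
remaining ones would define $U_j$ on $B_j$.

Let $y^*$ be a best point among the $y_a^\pm$. At most $k$ cuts define $U(y^*)$ on
$B$. Discard the at most $k$ indices $j$ for which one of them splits $B_j$. For
the other indices, $F_j\subseteq U(y^*)$ implies $B_j\subseteq U(y^*)$. Since $B_j$
has a point outside $U_j$, we get $x_j\succ y^*$. Therefore
\begin{equation}\label{eq:out}
 y_a^\pm\notin U_j\quad\mbox{for all }a\mbox{ and all remaining }j.
\end{equation}
The sets $U_j$ are totally ordered by inclusion. By the Erd\H{o}s--Szekeres theorem
on monotone subsequences, we may pass to a long subsequence, reverse it if
necessary, and assume $U_1\supseteq U_2\supseteq\cdots$.

\emph{A Boolean function.} Let $\calM$ be the set of attributes that are not
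constant on $\bigcup_jF_j$. Reversing the order of $V_a$ exchanges $y_a^-$ and
$y_a^+$ and affects neither width, depth nor grids. So we may assume that for each
$a\in\calM$ the $a$-ranges increase with $j$. Say that $z\in B$ has \emph{type
$J\subseteq\calM$ at $j$} if $a(z)$ lies above the $a$-range of $F_j$ for $a\in J$,
and below it for $a\in\calM\setminus J$. A cut that splits $B_j$ does not separate
two points of the same type at $j$. This applies to all cuts in $\Gamma_j$. Hence
there is $f_j\colon2^{\calM}\to\{0,1\}$ such that a point of type $J$ at $j$ lies
in $U_j$ exactly when $f_j(J)=1$. There are at most $2^{2^N}$ such functions. If
$M$ is large enough, we can thus keep $M'=2m+N+4$ indices with the same function
$f$. Renumber them $1,\ldots,M'$.

For $e\colon\calM\to\{1,\ldots,M'\}$, let $z(e)\in B$ have coordinate
$\min a(F_{e(a)})$ for $a\in\calM$, and the common value on the $F_j$ for
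$a\notin\calM$. This point exists because $X$ is a product. If $j$ is not a value of
$e$, then $z(e)$ has type $\{a:e(a)>j\}$ at $j$. We record three facts.
\begin{itemize}
\item We have $f(\calM)=1$ and $f(\emptyset)=0$. Indeed, a point of $B_2\cap U_2$
lies in $U_1$ and has type $\calM$ at $1$. A point of $B_1\setminus U_1$ lies
outside $U_2$ and has type $\emptyset$ at $2$.
\item If $J\subseteq J'$, then $f(J)\le f(J')$. To see this, let $e$ be $5$ on $J$,
$3$ on $J'\setminus J$ and $1$ elsewhere. Then $z(e)$ has type $J$ at $4$ and type
$J'$ at $2$, and $U_4\subseteq U_2$.
\item We have $f(\{a\})=0$ for each $a\in\calM$. Each $\calM$-coordinate of $y_a^+$
lies in the corresponding range of at most one $F_j$. So $y_a^+$ has a type $J$ at
some $j\le N+1<M'$. Since $a(y_a^+)\ge\max a(F_{M'})$, we have $a\in J$. By
(\ref{eq:out}), $f(J)=0$, and the previous fact applies.
\end{itemize}

\emph{The grid.} Let $J$ be minimal with $f(J)=1$. By these facts it contains two
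distinct attributes $a$ and $b$. For $1\le i,j\le m$ put $z_{ij}=z(e)$, where
$e(a)=2i-1$, $e(b)=2j-1$, $e=2m-1$ on the rest of $J$, and $e=1$ outside $J$. Let
$1\le t<m$. The type of $z_{ij}$ at $2t$ is $J$ if $\min\{i,j\}>t$, and a proper
subset of $J$ otherwise. Hence
\[ z_{ij}\in U_{2t}\quad\Longleftrightarrow\quad\min\{i,j\}>t. \]
If $\min\{i,j\}>\min\{i',j'\}=t$, it follows that
$z_{ij}\succ x_{2t}\succeq z_{i'j'}$. So the $z_{ij}$ form a Leontief grid of size
$m$, a contradiction.
\end{proof}

\subsection{Definable preferences and familiar utilities}

We first place the preferences of \citet{OZ} in the classification. In their most
general form these are given by
\[ x\succeq y\quad\Longleftrightarrow\quad
 \neg\Phi(y)\vee(\Phi(x)\wedge x\succeq_{\rm lex}y), \]
where $\Phi$ is a propositional formula in attribute thresholds and
$\succeq_{\rm lex}$ is a lexicographic ordering on some of the attributes. We call
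such a preference \emph{definable}.

\begin{proposition}
A definable preference whose formula has $k$ thresholds has width at most $k+2N$
and depth at most $k+1$, so it is in case {\rm(I)}. On $\RR^2$, the utility
$\max\{a,b\}$ is in case {\rm(I)} but is not definable.
\end{proposition}
\begin{proof}
The $k$ thresholds and the cuts $a\ge a(x)$ and $a>a(x)$, for $a\in\calA$, define
$U(x)$. On each cell of the $k$ thresholds the preference is lexicographic or
indifferent, so the cell has depth at most $1$. Now apply $(D_1)$ $k$ times.

Two sorts and two inspections maximize $\max\{a,b\}$, so it is in case (I). If it
were definable, some open square centred on the diagonal would lie within one cell.
On this square either all points would be indifferent, or no two points that differ
in both attributes would be. Neither is true.
\end{proof}

At the other extreme, a continuous trade-off between two attributes removes all
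worst-case savings, however small the region in which it occurs.

\begin{proposition}\label{prop:tradeoff}
Let $X\subseteq\RR^N$, with the coordinates as attributes. Suppose that $X$
contains a non-empty open two-dimensional rectangle in which only $a$ and $b$ vary.
Suppose also that on this rectangle the preference has a continuous utility that is
strictly monotone in each of $a$ and $b$. Then $T_K(n)=n$ for all $n$ and $K$.
\end{proposition}
\begin{proof}
Take $x$ in the rectangle. By the intermediate value theorem, for every $s$ close
to $a(x)$ the rectangle has a point that is indifferent to $x$ and has $a$-value
$s$. By strict monotonicity these points have distinct $b$-values. Given finitely
many cuts, one of the points therefore avoids all their thresholds for $a$ and $b$.
A neighbourhood of it in the rectangle lies in one cell, and meets both $U(x)$ and
its complement. So the width is infinite.
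\end{proof}

For monotone homogeneous utilities all three cases have a closed form.

\begin{corollary}
Let $X=(0,\infty)^N$, and let the preference be represented by a function
$u\colon X\to(0,\infty)$ that is non-decreasing and homogeneous of degree one. It
is in case {\rm(I)} or {\rm(II)} if and only if
\begin{equation}\label{eq:maxmin}
 u(x)=\max_{1\le j\le k}\ \min_{a\in J_j}\ c_{ja}\,a(x)
\end{equation}
for some $k$, non-empty sets $J_j\subseteq\calA$ and constants $c_{ja}>0$. It is in
case {\rm(I)} if and only if all $J_j$ can be taken to be singletons.
\end{corollary}
\begin{proof}
A utility of the form (\ref{eq:maxmin}) has width at most $\sum_j|J_j|$.
Conversely, let the width be finite. Then $U=\{u>1\}$ is a union of finitely many
cells $C_j$. Let $v_{ja}\ge0$ be the infimum of $a$ on $C_j$. We claim that
\[ U=\bigcup_j\{x:a(x)>v_{ja}\mbox{ for all }a\}. \]
A point of the right-hand side dominates a point of some $C_j$, so it is in $U$. If
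$x\in U$, then $\lambda x$ lies in some $C_j$ for some $\lambda<1$, and so
$a(x)>v_{ja}$ for all $a$. This proves the claim. Put $J_j=\{a:v_{ja}>0\}$, which
is non-empty because $U\ne X$, and put $c_{ja}=1/v_{ja}$ for $a\in J_j$. Both sides
of (\ref{eq:maxmin}) are homogeneous of degree one and exceed $1$ on the same set,
so they agree.

If all $J_j$ are singletons, one sort and one inspection per attribute suffice, and
we are in case (I). If $u$ has no such representation, take one with $k$ minimal.
It has a term $g=\min_{a\in J}c_a\,a$ with $|J|\ge2$, and at some point $x$ this term
exceeds all the others. Lower each coordinate $a\in J$ of $x$ to $g(x)/c_a$. This
preserves $g$ and raises no other term, so $u=g$ near the new point. Choose distinct
$a,b\in J$. Obtain $z_{ij}$ from the new point by multiplying coordinate $a$ by
$1+i\eta$, coordinate $b$ by $1+j\eta$, and the other coordinates in $J$ by
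$1+m\eta$. For small $\eta>0$ we get $u(z_{ij})=g(x)(1+\eta\min\{i,j\})$ for all
$i,j\le m$. So there are Leontief grids of every size, and Theorem
\ref{thm:leontief} gives case (II).
\end{proof}

For instance, the smallest and the median of three positive scores are both in case
(II). Linear and Cobb--Douglas utilities with at least two positive weights are in
case (III), by Proposition \ref{prop:tradeoff}.

\section{Conclusion}

We have determined, up to constant factors, the worst-case cost of maximizing any
rational preference by interactive sorting and filtering on finitely many
attributes. Any saving over reading the whole list requires that ``better than this
good'' can be expressed with a bounded number of thresholds. Given that, and free
jumps, logarithmically many steps suffice. On product spaces, perfect complements
are the only further obstacle to a bounded number of steps.

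Our constants grow quickly with the number of attributes, the width and the depth,
and we have not tried to optimize them. The lower bounds concern exact optimization
on unfavourable lists. It remains open how the classification changes for typical
lists, or for an agent who is content with a nearly best good.

\end{document}
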